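# Asymptotically Cheapest DC Networks for Uncertainty Uniform Electricity Prices on a Lattice of Independent Wind Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time electricity price is *uncertainty uniform* if it does not depend on realized renewable output. Chance-constrained markets can post such prices. We ask how much transmission must be built before the market produces them by itself.

We consider buses on a square lattice, independent normal forecast errors with standard deviation $\sigma$, DC flows, and hard line limits. The planner may choose any topology, susceptances, and capacities. Lines come in finitely many classes, and class $j$ offers a unit cost $c_j$ from capacity $\sigma R^{\alpha_j}$ upward. With identical linear supply curves, dividing the standard deviation of prices by a factor of order $R$ costs $(2/\sqrt\pi+o(1))\,V\sigma\log R$ per bus as $R\to\infty$. The constant $V$ is read off the lower convex hull of the points $(\alpha_j,c_j^2(1-\alpha_j))$ and $(1,0)$.

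The main step is a lower bound valid for every network. A stack of meshes attains it when $R$ and the lattice side $N\ge R$ are powers of two. For generic costs, the hull also determines how much of each class every asymptotically cheapest network contains. With identical piecewise linear bids and marginal reserves just above the uncongested minimum, the same investment is a sharp threshold for one fixed price to clear the whole market.

## 1. Introduction

In an electricity market, real-time prices tell producers and consumers how to absorb the errors in the forecast of variable renewable energy sources (VRES). In stochastic optimization (SO) market designs, these prices vary with the scenario (Morales et al., 2012). Designs based on chance-constrained optimization (CCO) set prices before the errors are known (Dvorkin, 2020; Ratha et al., 2023).

Shi, Lamadrid, and Zuluaga (2021) give a revenue adequate CCO scheme and call its real-time prices *uncertainty uniform*. In their case studies, the corresponding SO prices have standard deviations between 8% and 33% of their means. Their model has a VRES generator at every bus and hard line limits, and each bus absorbs its own error.

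Transmission offers another route to uniformity. If errors are pooled over a large area, they nearly cancel, and the SO prices barely move. This raises a design question: what is the cheapest network on which efficient real-time prices are uncertainty uniform, or nearly so?

The closest work we know is by Kanoria et al. (2011). On the infinite square grid with identical lines, they show that spatial averaging makes expected backup energy and overload decay exponentially in line capacity. Their rate is stated up to logarithmic factors, and their matching lower bound is conditional on a conjecture. The network is fixed, and their criterion differs from ours.

Rodriguez et al. (2014) and Schlachtberger et al. (2017) study the value of transmission numerically on given European topologies. Schäfer et al. (2017) size lines from a normal approximation of the flows. Hajiaghayi et al. (2006) prove lower bounds for oblivious routing of random demands on particular graphs. None of these works bounds what a planner can achieve with a free choice of network.

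### 1.1 Contributions

Our main contribution is a lower bound on investment that holds for **every** DC network serving a lattice of buses with independent, identically distributed normal errors. It allows long lines, extra junctions, arbitrary susceptances, and volume discounts as in buy-at-bulk network design (Awerbuch and Azar, 1997). When the discount thresholds are powers of $R$, its leading constant is exact (Theorem 1).

For generic costs, we also determine the mix of line classes in all asymptotically cheapest networks (Theorem 2). A class can be cheaper than the one below it and still go unused. For piecewise linear bids, as used by Shi et al., we obtain a sharp threshold for exact uniformity when buses are identical and reserves are nearly minimal (Corollary 1).

Several ideas are borrowed. With one line class, our construction is a square mesh that averages errors, which is the mechanism of Kanoria et al. Testing flows against a random potential comes from the theory of random matchings (Ajtai et al., 1984; Ambrosio et al., 2019). Products of weights over scales, and their second moments, come from the study of log-correlated fields (Kahane, 1985; Bolthausen et al., 2001). A similar hull appears in generalized random energy models (Bovier and Kurkova, 2004). Our task is to make these tools work with no information about the network beyond its cost.

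Section 2 defines the design problem, and Section 3 relates it to prices. Section 4 states and proves the main results. Section 5 gives examples, Section 6 treats piecewise linear bids, and Section 7 concludes.

## 2. Preliminaries: Notation and Network Model

The buses are the points of $\mathcal B=\{1,\dots,N\}^2\subset\mathbb R^2$, and $n=N^2$. The VRES forecast errors $\xi_b$, $b\in\mathcal B$, are independent $\mathcal N(0,\sigma^2)$ variables. Logarithms are natural.

A *network* consists of the buses, finitely many junctions at other points of the plane, and finitely many straight lines between these nodes. Lines may cross or overlap without being connected. Line $e$ has length $|e|$, susceptance $B_e>0$, and capacity $F_e>0$. Its flow $f_e$ is $B_e$ times the difference of the voltage angles at its ends.

Let $K\subset\mathbb R^{\mathcal B}$ be the set of net injections that the network can carry, with zero injection at the junctions and $|f_e|\le F_e$ on all lines. This set is compact, convex, and symmetric. Its elements sum to zero, and the flows are a linear function of the injections. The *residual imbalance* of the network is
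$$D=\Big(\frac1n\,\mathbb E\operatorname{dist}(\xi,K)^2\Big)^{1/2}.$$
We always have $\sigma/N\le D\le\sigma$.

A *tariff* consists of fixed numbers
$$0=\alpha_0<\dots<\alpha_m<1,\qquad c_0>\dots>c_m>0.$$
Given a scale $R>1$, line $e$ is in class $j$ if $j$ is the largest index with $F_e\ge\sigma R^{\alpha_j}$. It is in class $0$ if there is no such index. The *volume* of class $j$ and the *investment*, both per bus, are
$$X_j=\frac1n\sum_{e\text{ in class }j}F_e|e|,\qquad I=\sum_jc_jX_j.$$
The case $m=0$ is a flat cost per MW-km.

We use two standard facts.

**Thomson's principle** (Lyons and Peres, 2016, Chapter 2). Among all flows with given injections, the DC flow minimizes the energy $\sum_ef_e^2/B_e$.

**Gaussian transport.** If $Z$ is a standard normal vector and $A$ is a closed set, the transport inequality of Talagrand (1996), applied to $Z$ conditioned on $A$, gives
$$\mathbb E\operatorname{dist}(Z,A)^2\le2\log\frac1{\mathbb P(Z\in A)}.\tag{1}$$

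## 3. Real-Time Model of the Uncertain Energy Market

Let $x_b$ be the net injection at bus $b$ apart from its forecast error. It includes conventional output, deployed reserves, the VRES forecast, and served load. Its cost $C_b(x_b)$ is deterministic and convex. After observing $\xi$, the market administrator solves
$$\min\Big\{\sum_bC_b(x_b):\ \xi+x\in K\Big\}.$$
This is the real-time stage of the SO market, aggregated by bus.

A *best response* to a price $\nu_b$ maximizes $\nu_bx_b-C_b(x_b)$. The *lost opportunity cost* of a dispatch is the profit forgone relative to a best response. Prices $\nu$ *clear the market* at $\xi$ if some vector $x$ of best responses makes $\xi+x$ a minimizer of $\sum_b\nu_bw_b$ over $w\in K$. These are the usual dual prices.

An *uncertainty uniform* price vector is a deterministic one. It has *margin* $h$ if the best responses at each bus lie in an interval of length $2h$. With linear bids, this interval is the range of the marginal units.

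**Proposition 1.**

*(i) Suppose every $C_b$ is finite and $C_b(x)-sx^2/2$ is convex, where $s>0$. Then market-clearing prices satisfy*
$$\frac1n\sum_b\operatorname{Var}\nu_b\ge s^2D^2.$$
*Any uncertainty uniform prices, with any feasible dispatch, leave an expected lost opportunity cost of at least $sD^2/2$ per bus. Both bounds are attained if $C_b(x)=\lambda x+sx^2/2$ for all $b$.*

*(ii) For arbitrary convex costs, suppose uncertainty uniform prices with margin $h$ clear the market with probability at least $p>0$. Then*
$$D\le h+\sigma\sqrt{2\log(1/p)}\,/N.$$

*Proof.* The function $x^0\mapsto\mathbb E\operatorname{dist}(\xi+x^0,K)^2$ is convex and even. Hence, for every feasible dispatch $x$ and deterministic $x^0$,
$$\mathbb E\|x-x^0\|^2\ge\mathbb E\operatorname{dist}(\xi+x^0,K)^2\ge nD^2.\tag{2}$$

In (i), the best response is a $1/s$-Lipschitz function of the price. We may assume that the variances are finite. The first bound follows from (2), with $x_b^0$ the best response to $\mathbb E\nu_b$. For the second, let $x_b^0$ be the best response to the posted price. The lost opportunity cost is then at least $s(x_b-x_b^0)^2/2$.

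In the quadratic case, $\sum_bx_b$ is fixed by balance, so the optimal $\xi+x$ is the projection of $\xi$ on $K$. The clearing prices $\lambda+sx_b$ attain the first bound, and the posted price $\lambda$ attains the second.

In (ii), let $x^0$ be the vector of midpoints of the intervals. Clearing implies $\xi\in K-x^0+[-h,h]^n$. Apply (1) to this set, then the triangle inequality and (2). ∎

Thus each way of asking for uniform prices requires a small $D$.

## 4. Least Investment for Uniform Prices

Let $H:[0,1]\to\mathbb R$ be the greatest convex function with
$$H(\alpha_j)\le c_j^2(1-\alpha_j)\quad(0\le j\le m),\qquad H(1)=0.$$
Its graph is the lower convex hull of these points. Define
$$\beta(t)=\sqrt{-H'(t)},\qquad V=\int_0^1\beta(t)\,dt,\qquad I^*=\frac2{\sqrt\pi}\,V\sigma\log R.$$
Since $H(t)\ge c_m^2(1-t)$, the function $\beta$ is a positive nonincreasing step function. Convexity also gives
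$$\int_t^1\beta^2=H(t)\le c_j^2(1-t)\qquad\text{for }t\ge\alpha_j.\tag{3}$$
Let $S_j\ge0$ be the jump of $1/\beta$ at $\alpha_j$, with $S_0=1/\beta(0+)$.

**Theorem 1.** *Fix a tariff.*

*(i) For every $\eta\in(0,1/3)$ there is $R_0$, depending only on $\eta$ and the tariff, with the following property. For all $R\ge R_0$ and all $N$, every network with $D\le\sigma R^{-1+\eta}$ has $I\ge(1-3\eta)I^*$.*

*(ii) If $N\ge R$ are powers of two, there is a network with $D\le2\sigma/R$ and $I\le(1+o(1))I^*$ as $R\to\infty$, uniformly in $N$.*

*Proof.* Part (ii) is proved in Section 4.1, and part (i) in Sections 4.2–4.5. ∎

**Theorem 2.** *Suppose each point $(\alpha_j,c_j^2(1-\alpha_j))$ is a vertex of the hull or lies strictly above it. Consider any sequence of networks with $R\to\infty$, $D\le\sigma R^{-1+o(1)}$, and $I\le(1+o(1))I^*$. Then*
$$X_j=\frac2{\sqrt\pi}\big(c_j(1-\alpha_j)S_j+o(1)\big)\,\sigma\log R\qquad(0\le j\le m).$$
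*In particular, classes above the hull receive a vanishing share of the investment.*

*Proof.* Replace $c_j$ by $c_j+t$, with $|t|$ small, and write $V(t)$ for the new constant. The networks now cost $I+tX_j$. Theorem 1(i) for the new tariff gives
$$\liminf\frac{tX_j}{(2/\sqrt\pi)\,\sigma\log R}\ge V(t)-V(0).$$
The same classes are vertices for all small $t$. Each edge of the hull contributes $\sqrt{\text{width}\times\text{drop}}$ to $V$. Differentiating this sum gives $V'(0)=c_j(1-\alpha_j)S_j$. Now let $t\to0$ from each side. ∎

For the rest of this section, we scale so that $\sigma=1$ and put $T=\log R$.

### 4.1 A Stack of Meshes

It suffices to treat $N=R$, since a larger lattice can be tiled by copies. If a connected network is wanted, join the copies by a tree of arbitrarily small lines. This can only enlarge $K$.

Keep only the classes that are vertices of the hull, renumber them $0,\dots,m$, and put $\alpha_{m+1}=1$. Let $\beta_i$ be the value of $\beta$ on $(\alpha_i,\alpha_{i+1})$, and let $H_j=H(\alpha_j)=c_j^2(1-\alpha_j)$. Then
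$$\sum_{j\le i}S_j=\frac1{\beta_i},\qquad\sum_jS_jH_j=\sum_i(\alpha_{i+1}-\alpha_i)\beta_i^2\sum_{j\le i}S_j=V.\tag{4}$$

**The network.** Let $\ell_j$ be the largest power of two not exceeding $R^{\alpha_j}$. Partition the buses into nested square *$j$-cells* of side $\ell_j$.

Mesh $j$ is the square grid on the centers of the $j$-cells, with susceptance $S_j$ on every line. Mesh $0$ is therefore on the buses. For $j\ge1$, join each bus to the center of its $j$-cell by a *spoke* of susceptance $T^{-1/2}\ell_j^{-2}$.

Let $\bar\xi^{\,i}$ be the vector obtained by averaging $\xi$ over each $i$-cell. Inject $\xi-\bar\xi^{\,m+1}$, that is, the errors minus their overall mean. Let $\sigma_e$ be the standard deviation of the resulting DC flow on line $e$. We claim that
$$\sum_e\frac{\sigma_e^2}{B_e}\le(V+o(1))\frac{R^2T}{2\pi}.\tag{5}$$

**Proof of (5).** The Laplacian of the $k\times k$ grid with unit susceptances has eigenvalues $4\sin^2(u/2)+4\sin^2(v/2)$, for $u,v\in\frac\pi k\{0,\dots,k-1\}$. The reciprocal of a nonzero eigenvalue is $(u^2+v^2)^{-1}+O(1)$. Consequently, independent standard normal injections, minus their mean, have expected energy at most $k^2(\log k/(2\pi)+O(1))$.

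Split our injection into the independent components $\bar\xi^{\,i}-\bar\xi^{\,i+1}$, $0\le i\le m$. Inside each $(i+1)$-cell, route the $i$-cell totals of component $i$ by the DC flow of the unit-susceptance grid of $i$-cells. Call the resulting flow $\phi_i$. Cell totals of $\xi$ have variance $\ell_i^2$, so
$$\mathbb E\|\phi_i\|^2\le R^2\Big(\frac{(\alpha_{i+1}-\alpha_i)T}{2\pi}+O(1)\Big).$$

For $j\le i$, we can transfer $\phi_i$ to mesh $j$. Put $k=\ell_i/\ell_j$. Divide the flow between two adjacent $i$-cells equally among the $k^2$ straight paths joining corresponding $j$-cell centers. Each path has $k$ lines, and each line is on at most $k$ paths. By Cauchy–Schwarz, the sum of squared flows does not increase.

Send the fraction $S_j\beta_i$ of component $i$ over mesh $j$, for each $j\le i$, using the spokes to reach that mesh. By (4), these fractions sum to one. By independence, the expected energy in the meshes is at most
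$$\sum_i\sum_{j\le i}\frac{(S_j\beta_i)^2}{S_j}\,\mathbb E\|\phi_i\|^2=\sum_i\beta_i\,\mathbb E\|\phi_i\|^2\le R^2\Big(\frac{VT}{2\pi}+O(1)\Big).$$
The flow on a spoke of mesh $j$ has variance at most $\ell_j^{-2}$. The spokes therefore add $O(R^2\sqrt T)$. Thomson's principle gives (5).

**Capacities.** Put $z_j=2\sqrt{\log(R/\ell_j)}$. Give each line of mesh $j$ capacity $z_j\sigma_e+R^{\alpha_j}$, so that its unit cost is at most $c_j$. Give each spoke capacity $z_0\sigma_e+1/R$.

Mesh $j$ has at most $2(R/\ell_j)^2$ lines, and there are $mR^2$ spokes. A union bound with $\mathbb P(|Z|>z)\le e^{-z^2/2}/z$ gives
$$\mathbb P\big(\xi-\bar\xi^{\,m+1}\in K\big)\ge1-O(T^{-1/2}).\tag{6}$$
Apply (1) in the subspace of vectors summing to zero. For large $R$, we obtain $R^2D^2\le1+2\log2<4$.

**Cost.** The terms $R^{\alpha_j}$ and $1/R$ in the capacities cost $O(R^2)$ in total. By (5) and Cauchy–Schwarz, the spokes cost $O(R^2T^{3/4})$.

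Let $Q_j$ be the sum of $\sigma_e^2$ over mesh $j$. The remaining cost of that mesh is at most
$$c_jz_j\ell_j\sqrt{2(R/\ell_j)^2Q_j}=(2\sqrt2+o(1))\,R\sqrt{TH_jQ_j}.$$
By (4) and (5),
$$\sum_j\sqrt{H_jQ_j}\le\Big(\sum_jS_jH_j\Big)^{1/2}\Big(\sum_j\frac{Q_j}{S_j}\Big)^{1/2}\le(V+o(1))\,R\sqrt{\frac T{2\pi}}.$$
Dividing the total cost by $R^2$ proves Theorem 1(ii).

### 4.2 Flows Are Almost Linear in the Errors

We turn to part (i). Fix $\eta$ and a network with $D\le\delta:=R^{-1+\eta}$. We may assume $I\le I^*$, so that $X:=\sum_jX_j=O(T)$.

Constants below depend only on $\eta$ and the tariff. We write $A\lesssim A'$ when $A\le T^{O(1)}A'$ for large $R$.

Let $w=\xi+x$ be the projection of $\xi$ on $K$, and let $f$ be its flow. Then $\mathbb E\|x\|^2\le n\delta^2$. Also $n\delta^2\ge nD^2\ge1$.

Let $\Omega$ be the disjoint union of the lines. Give it the measure $\omega$ equal to $F_e$ times arc length on line $e$, so that $\omega(\Omega)=nX$. Angle brackets denote the inner product of $L^2(\omega)$. For a point $a$ on line $e$, put
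$$y(a)=f_e/F_e\in[-1,1].$$

We will build a random function $\mu$ on $\Omega$ and estimate $\mathbb E\langle\mu,y\rangle$ in two ways. The line limits bound it above by the investment. Flow conservation bounds the contribution of the part of $\mu$ that is linear in $\xi$ from below. The following lemma controls the rest of $\mu$, whatever the network.

**Lemma 1.** *Let $\chi$ be a square-integrable random element of $L^2(\omega)$ with $\mathbb E[\xi_b\chi]=0$ for every bus $b$. Suppose $\mathbb E\langle\chi,\varphi\rangle^2\le\Gamma\|\varphi\|^2$ for every deterministic $\varphi$. Then*
$$|\mathbb E\langle\chi,y\rangle|\lesssim n\delta\sqrt\Gamma.$$

*Proof.* Extend the linear map $w\mapsto y$ to $\mathbb R^n$ and take its singular value decomposition
$$y=\sum_kd_k(u_k\cdot w)\varphi_k,\qquad d_1\ge d_2\ge\cdots.$$
Put $k_0=\lceil4n\delta^2\rceil\le5n\delta^2$. For $k>k_0$, the triangle inequality gives
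$$nX\ge\mathbb E\|y\|^2\ge d_k^2\,\mathbb E\sum_{i\le k}(u_i\cdot w)^2\ge d_k^2\big(\sqrt k-\sqrt n\,\delta\big)^2\ge\frac{kd_k^2}4.$$
Hence $\sum_{k>k_0}d_k^2\le8nX\log(1/\delta)\lesssim n$.

The projection of $y$ on the first $k_0$ functions $\varphi_k$ has norm at most $\sqrt{nX}$. Its contribution to $\mathbb E\langle\chi,y\rangle$ is at most $\sqrt{k_0\Gamma\,nX}$ in absolute value.

In the other terms, write $w=\xi+x$. The contribution of $\xi$ is zero. By Cauchy–Schwarz, that of $x$ is at most $(\Gamma\sum_{k>k_0}d_k^2)^{1/2}\sqrt n\,\delta$ in absolute value. ∎

### 4.3 Power Must Travel at Every Scale

Let $q\ge2$ be a large constant, to be fixed in Section 4.4. Put
$$r=\Big\lfloor\frac{(1-2\eta)T}{\log q}\Big\rfloor,\qquad L=q^r.$$
Then $L\delta\le R^{-\eta}$. Write $U(a,\rho)$ for the open disc of radius $\rho$ about $a$, and also for the part of $\Omega$ inside it.

Call a bus $b$ *regular* if
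$$\omega(U(b,5q^i))\le T^3q^{2i}\qquad(1\le i\le r+1).$$
For each $i$, the sum of the left side over all buses is $O(q^{2i}nX)$. By Markov's inequality, only $O(n/T)$ buses are not regular.

Call $a\in\Omega$ *active* if $U(a,L)$ contains a regular bus. For such a point, let $i_0=i_0(a)$ be the least $i\ge1$ for which $U(a,q^i)$ contains one. Then
$$\omega(U(a,4q^i))\le T^3q^{2i}\qquad(i_0\le i\le r+1).\tag{7}$$

Let $\tau(a)$ be the unit tangent in the direction in which flow is counted as positive. For $1\le i\le r$, define
$$\psi_i(a)=\sum_{\substack{b\text{ regular}\\q^{i-1}\le|a-b|<q^i}}\xi_b\,\frac{\tau(a)\cdot(a-b)}{|a-b|^2}.$$
For fixed $a$, these are independent normal variables. They vanish if $a$ is inactive or $i<i_0$.

The integral of $(\tau\cdot u)^2/|u|^4$ over the annulus $q^{i-1}\le|u|<q^i$ is $\pi\log q$. The integrand has gradient $O(|u|^{-3})$. Comparing the lattice sum with the integral therefore gives
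$$v_i(a)^2:=\operatorname{Var}\psi_i(a)\le\pi\log q+O(1),\tag{8}$$
with an absolute constant.

Let $\bar\beta_i$ be the infimum of $\beta$ on $((i-1)/r,i/r)$, and set $\psi=\sum_i\bar\beta_i\psi_i$.

**Lemma 2.** *We have $\mathbb E\langle\psi,y\rangle\ge n\big((1-2\eta)VT-O(1)\big)$.*

*Proof.* Let $G$ be the continuous function on $[0,\infty)$ that is constant on $[0,1]$, vanishes on $[L,\infty)$, and has $G'(t)=-\bar\beta_i/t$ on $(q^{i-1},q^i)$. Then
$$G(0)=\log q\sum_i\bar\beta_i=(1-2\eta)VT+O(1).$$
Define the potential
$$\Theta(u)=\sum_{b\text{ regular}}\xi_b\,G(|u-b|).$$
Along each line, $\psi$ is minus the derivative of $\Theta$, except at finitely many points. Integrating along the lines and using flow conservation gives
$$\langle\psi,y\rangle=\sum_bw_b\Theta(b).$$
Now $\mathbb E\sum_b\xi_b\Theta(b)=n(1-O(1/T))\,G(0)$. Also $\mathbb E\,\Theta(b)^2\lesssim L^2$, so
$$\Big|\mathbb E\sum_bx_b\Theta(b)\Big|\lesssim n\delta L\le nR^{-\eta}.$$
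Adding the two contributions proves the lemma. ∎

### 4.4 A Random Test Function

Put $\Lambda=2(1-\eta)/\sqrt\pi$. For an active point $a$, let $\kappa=\kappa(a)=c_j$, where $j$ is the largest index with $\alpha_j\le(i_0-1)/r$.

For each $i$ with $v_i(a)>0$, define $p_i,t_i,\gamma_i,\theta_i$ by
$$p_i=q^{-2\bar\beta_i^2/\kappa^2}=\mathbb P(Z>t_i),\qquad\gamma_i=\mathbb E[Z\mid Z>t_i],\qquad\theta_i=\frac{\Lambda\bar\beta_iv_i(a)}{\kappa\gamma_i},$$
where $Z$ is standard normal.

The ratio $\bar\beta_i/\kappa$ lies in a finite set of positive numbers determined by the tariff. As $q\to\infty$, we have $\gamma_i\ge t_i\sim2(\bar\beta_i/\kappa)\sqrt{\log q}$. By (8), we can fix $q$ so large that always $0\le\theta_i\le1$. Set
$$g_i^\pm(a)=1-\theta_i+\frac{\theta_i}{p_i}\,\mathbf 1\{\pm\psi_i(a)>t_iv_i(a)\},$$
and set $g_i^\pm(a)=1$ if $v_i(a)=0$. Finally, define
$$\mu(a)=\frac\kappa2\Big(\prod_{i=1}^rg_i^+(a)-\prod_{i=1}^rg_i^-(a)\Big)$$
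at active points, and $\mu(a)=0$ elsewhere.

Each factor is nonnegative, is bounded by a constant, and has mean one. Factors with different indices depend on disjoint annuli. Thus
$$\mathbb E\mu(a)=0,\qquad\mathbb E|\mu(a)|\le\kappa(a).\tag{9}$$

The hull enters here. For $i\ge i_0$, inequality (3) gives $\sum_{k\ge i}\bar\beta_k^2\le\kappa^2(r-i+1)$. The factors below $i_0$ equal one, so
$$\prod_{k\ge i}g_k^\pm(a)\le\Big(\frac{qL}{q^{\max(i,i_0)}}\Big)^2\qquad(1\le i\le r).\tag{10}$$

**Lemma 3.** *The function $\chi=\mu-\Lambda\psi$ satisfies the hypotheses of Lemma 1 with $\Gamma\lesssim L^2$.*

*Proof.* Suppose $\xi_b$ appears in $\psi_i(a)$ with coefficient $u\ne0$. Then
$$\mathbb E[\xi_bg_i^\pm(a)]=\pm\frac{u\,\theta_i\gamma_i}{v_i(a)}=\pm\frac{\Lambda\bar\beta_iu}\kappa.$$
The other factors are independent of $(\xi_b,g_i^\pm(a))$. Hence $\mathbb E[\xi_b\mu(a)]=\Lambda\mathbb E[\xi_b\psi(a)]$. If $\xi_b$ appears in no $\psi_i(a)$, both sides vanish.

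Therefore $\mathbb E[\xi_b\chi]=0$. Since $\psi$ is linear in $\xi$, orthogonality gives
$$\mathbb E\langle\chi,\varphi\rangle^2\le\mathbb E\langle\mu,\varphi\rangle^2.$$

It remains to bound the covariance $k(a,a')=\mathbb E[\mu(a)\mu(a')]$ for active $a,a'$. There are three ranges.

*Far points.* If $|a-a'|\ge q^{r+1}\ge2L$, the two variables are independent and $k(a,a')=0$.

*Near points.* If $|a-a'|<q^{i_0(a)}$, then (9) and (10) give
$$|k(a,a')|\le\sup|\mu(a)|\cdot\mathbb E|\mu(a')|=O\big(L^2q^{-2i_0(a)}\big).$$

*Intermediate points.* Suppose $q^{i-1}\le|a-a'|<q^i$, with $i_0(a)<i\le r+1$. Expand $\mu(a)\mu(a')$ into four products. In each, bound the factors of $a'$ with index at least $i-1$ by (10). Bound the factors of $a$ with indices $i-1,i,i+1$ by constants.

The remaining factors depend on the errors in three disjoint regions: $U(a,q^{i-2})$, $U(a',q^{i-2})$, and the complement of $U(a,q^{i+1})$. Their product has mean one. Hence $|k(a,a')|=O(L^2q^{-2i})$.

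Summing over $i$ and using (7),
$$\sup_a\int|k(a,a')|\,d\omega(a')=O(rT^3L^2).$$
Since $2|\varphi(a)\varphi(a')|\le\varphi(a)^2+\varphi(a')^2$ and $k$ is symmetric, it follows that $\mathbb E\langle\mu,\varphi\rangle^2\lesssim L^2\|\varphi\|^2$. ∎

Lemmas 1–3 and $L\delta\le R^{-\eta}$ now give
$$\mathbb E\langle\mu,y\rangle\ge n\big(\Lambda(1-2\eta)VT-O(1)\big).\tag{11}$$

### 4.5 Charging the Test Function to the Lines

**Lemma 4.** *We have $\mathbb E\langle\mu,y\rangle\le nI+o(n)$.*

*Proof.* Let $a$ be an active point on a line $e$ of class $j$. If $\alpha_j\le(i_0-1)/r$, then
$$\mathbb E|\mu(a)y(a)|\le\kappa(a)\le c_j.$$
All such points contribute at most $nI$. When $m=0$, there are no other active points.

Call the other active points *oversized*. For such a point, $j\ge1$, and $\rho:=q^{i_0}$ satisfies $\rho\le qL^{\alpha_j}$. Since $F_e\ge R^{\alpha_j}$,
$$\rho/F_e\le qR^{-2\eta\alpha_1}.\tag{12}$$
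We show that the surrounding network is too weak to load this line.

By (7), $\omega(U(a,2\rho))\le T^3\rho^2$. Distance from $a$ changes at speed at most one along each line. Averaging over radii in $(\rho,2\rho)$ therefore gives a circle about $a$ whose crossings have total capacity at most $T^3\rho$. We can choose it to avoid nodes and tangencies.

Cut the lines at this circle, interpolating the voltage angles linearly. The part inside is itself a DC network. Its injections are the $w_b$ at its buses and the flows at the crossings.

Fix a reference node in the component containing $a$. The flow at $a$ is a linear combination of that component's injections. Each coefficient is the flow at $a$ under a unit transfer to the reference node. It lies in $[-1,1]$, because DC flows have no directed cycles. Thus
$$|f_e|\le T^3\rho+|u\cdot\xi|+|u\cdot x|,$$
where $u$ is deterministic, is supported on the buses in $U(a,2\rho)$, and has $\|u\|=O(\rho)$.

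By (10), $|\mu(a)|=O(L^2/\rho^2)$. For any standard normal $Z$, however it depends on $\mu(a)$,
$$\mathbb E|\mu(a)Z|\le c_0T+O(L^2)\,\mathbb E\big[|Z|;\,|Z|>T\big]=O(T).$$
Also $\mathbb E\mu(a)^2=O(L^2/\rho^2)$, by (9). Put $E(a)=\sum_{b\in U(a,2\rho)}\mathbb Ex_b^2$. Cauchy–Schwarz and (12) give
$$\mathbb E|\mu(a)y(a)|\lesssim R^{-2\eta\alpha_1}\Big(1+\frac L\rho\sqrt{E(a)}\Big).\tag{13}$$

Fix one of the $r$ possible values of $\rho$. By (7), the oversized points with this value that lie within $2\rho$ of a given bus have measure at most $T^3\rho^2$. The integral of $E$ over all oversized points with this value is therefore at most $T^3\rho^2n\delta^2$.

Integrate (13), use Cauchy–Schwarz, and sum over $\rho$. The oversized points contribute
$$\lesssim R^{-2\eta\alpha_1}\,n(1+L\delta),$$
which is $o(n)$. ∎

Combining Lemma 4 with (11),
$$I\ge(1-\eta)(1-2\eta)\frac2{\sqrt\pi}VT-O(1).$$
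For large $R$, the right side is at least $(1-3\eta)I^*$. No constant depended on $N$ or on the network. This proves Theorem 1(i).

## 5. Case Study

Consider first a flat tariff, with $m=0$ and $c_0=1$. Then $V=1$ and the construction is a single square mesh. No arrangement of long lines, hubs, and susceptances beats it at leading order.

Next, add a trunk class with exponent $\alpha$ and unit cost $c<1$. Then
$$V=c(1-\alpha)+\sqrt{\alpha\big(1-c^2(1-\alpha)\big)}.$$
Trunks can serve a fraction $1-\alpha$ of the spatial scales, so one might expect $V\to\alpha$ as $c\to0$. The true limit is $\sqrt\alpha$. In the construction, cheap trunks leave a fraction $\alpha$ of the flow variance on the local lines, but capacity scales with the standard deviation.

Table 1 evaluates Theorems 1 and 2 for four tariffs.

**Table 1.** Limiting investment and class volumes, in units of $(2/\sqrt\pi)\sigma\log R$.

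| Exponents $\alpha_j$ | Unit costs $c_j$ | $V$ | Volumes $X_j$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 0, 1/2 | 1, 0.5 | 0.911 | 0.756, 0.311 |
| 0, 1/3, 2/3 | 1, 0.95, 0.5 | 0.948 | 0.853, 0, 0.191 |
| 0, 1/3, 2/3 | 1, 0.75, 0.5 | 0.935 | 0.730, 0.169, 0.155 |

In the last two rows, the middle class is a vertex of the hull exactly when $c_1<\sqrt{13}/4\approx0.901$. A 5% discount is therefore too small for that class to be used.

## 6. A Look at Posted and Market-Clearing Uniform Prices

The affine controls of Shi et al. keep each net injection $\xi_b+x_b$ constant. Any affine control that respects hard line limits under normal errors must do the same, since a bounded affine function of a normal vector is constant. Under such controls, $\operatorname{Var}x_b=\sigma^2$ on every network. The benefit of transmission in Theorem 1 requires nonlinear redispatch.

With piecewise linear bids, transmission can make one fixed price an exact market-clearing price.

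**Corollary 1.** *Fix a tariff. Let $R\to\infty$ with $N\ge R$, and let the costs $C_b$ be convex and piecewise linear.*

*(i) Suppose $I\le(1-\eta)I^*$ for a fixed $\eta\in(0,1)$. On any such networks, any uncertainty uniform prices with margin $h\le\sigma R^{-1+o(1)}$ clear the market with probability tending to zero.*

*(ii) Suppose $N=R$ is a power of two and, at every bus, the best responses to a common price $\lambda$ form the interval $[-h,h]$, with $hN/\sigma\to\infty$. Then there are networks with $I\le(1+o(1))I^*$ on which $\lambda$ clears the market with probability tending to one.*

*Proof.* If (i) fails, the probability is at least some $p>0$ along a subsequence. Proposition 1(ii) gives $D\le\sigma R^{-1+o(1)}$. This contradicts Theorem 1(i), applied with $\eta/4$.

For (ii), use the network of Section 4.1 and set every $x_b$ to minus the mean error. This dispatch is feasible with probability tending to one, by (6). The mean error has standard deviation $\sigma/N$, so the dispatch also consists of best responses with probability tending to one. Finally, $\sum_b\lambda w_b=0$ on all of $K$, so the remaining clearing condition holds. ∎

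A margin of order $\sigma/N$ is needed even with unlimited lines, because the $N^2$ buses must absorb a total error with standard deviation $\sigma N$. In the setting of (ii), with $h\le\sigma N^{-1+o(1)}$, exact uniformity thus has the sharp investment threshold
$$I^*=\frac{V\sigma\log n}{\sqrt\pi}\quad\text{per bus}.$$

## 7. Final Remarks

For a lattice of buses with independent, identically distributed normal errors, we have found the leading-order cost of making real-time prices uncertainty uniform, optimized over all DC networks. In particular, under a flat tariff and the costs of Proposition 1(i), no bounded investment per bus can make price volatility vanish, however large the market.

The results are asymptotic, and the error terms decay slowly. They should not be read as numerical prescriptions for small systems. The lower bound also uses the fact that flows are a fixed linear function of injections. It does not cover line switching, flow-control devices, or storage.

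## Appendix A. About the Assumptions

**Correlated errors.** Suppose the errors are centered and jointly normal, with all covariance eigenvalues in $[\sigma_-^2,\sigma_+^2]$ and $\sigma_->0$. Adding independent centered noise cannot decrease $D$, by Jensen's inequality. Theorem 1(i) therefore holds with $\sigma$ replaced throughout by $\sigma_-$, and Theorem 1(ii) with $\sigma$ replaced by $\sigma_+$. We do not determine the exact constant in this case.

**Unequal buses.** The lower bounds allow different loads, forecasts, and costs at different buses, since these enter only through the deterministic shift in (2). Identical bids are used only to turn the construction into a statement about prices.

**Spill.** In the model of Shi et al., the upper bound on spill is the realized VRES output, so the bus cost is not deterministic. Proposition 1(ii) and Corollary 1(i) use only the interval of best responses. They remain valid at posted prices above the VRES marginal cost, where spilling is never a best response.
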